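\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vw}{\mathbf{W}}
\newcommand{\vm}{\boldsymbol{\mu}}
\newcommand{\vk}{\boldsymbol{\kappa}}
\newcommand{\ml}{\boldsymbol{\Lambda}}
\newcommand{\ms}{\boldsymbol{\Sigma}}
\newcommand{\mP}{\boldsymbol{\Psi}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mK}{\mathbf{K}}
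\newcommand{\mS}{\mathbf{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}^{1,2}}
\newcommand{\tran}{\mathtt{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TR}{\mathrm{tr}}
\newcommand{\nf}{\mathrm{f}}
\newcommand{\ns}{\mathrm{s}}
\newcommand{\mom}[2]{[\![#1]\!]_{#2}}

\title{Conditional Gaussian Nonlinear Systems with Locally Lipschitz Coefficients and Arbitrarily Degenerate Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A conditional Gaussian nonlinear system (CGNS) is a partially observed stochastic differential system whose hidden variables enter the drift linearly and do not enter the noise coefficients. The classical theorem that its posterior is Gaussian requires nonsingular observation noise. This paper removes that requirement. For a nonexploding system on a finite time interval, with locally bounded and locally Lipschitz path-dependent coefficients and a conditionally Gaussian initial state, we prove that the hidden trajectory is Gaussian given the observed one. The observation noise may be correlated with the hidden noise, change rank, or vanish identically. Regularized Riccati equations and samplers converge to the posterior covariance and fluctuations. The regularized mean, however, can converge to the wrong value. When the coefficient matrices are continuously differentiable in the observed path, we recover the true mean by weighting the regularization in time and adding an explicit correction. The Lipschitz condition is close to optimal: for each $q>1$, there is a uniquely solvable CGNS whose coefficients have modulus of continuity $O(\delta\log^q(1/\delta))$ and whose posterior is bimodal with positive probability.
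\end{abstract}

\section{Introduction}\label{sec:1}

Nonlinear stochastic models in geophysics, mechanics and neuroscience usually contain more variables than can be measured. Data assimilation estimates the hidden variables from the measured ones. Filtering conditions on the record up to the present, smoothing conditions on the whole record, and conditional sampling produces hidden trajectories that are consistent with it. For linear Gaussian models, these problems have explicit solutions \cite{KB,KF}. For most nonlinear models they do not.

Conditional Gaussian nonlinear systems (CGNSs) are an important exception. Their coefficients may depend nonlinearly on the observed path, yet the hidden variables are Gaussian once that path is given. This theorem is due to Liptser and Shiryaev \cite{Liptser,LS}, and it underlies many applications to turbulent systems \cite{CM}. Andreou and Chen \cite{AC} take it as their Theorem~2.1, and from it derive the filter, the smoother and two samplers for correlated noise by time discretization. All of these results assume that the covariance of the observation noise is uniformly invertible.

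Natural models violate this assumption. A position driven by a hidden velocity carries no noise of its own, and multiplicative noise often vanishes at particular states. One might expect to reach such models by adding a small noise and passing to the limit. Conditional distributions are not continuous under this operation, however. The perturbed path may carry information that disappears in the limit, so the argument yields only a mixture of Gaussian distributions. Nor is it enough that the equations become linear when the observed path is frozen. The linear constraints then depend on the very path being conditioned on, and a non-Gaussian Jacobian factor can appear.

The aim of this paper is to prove conditional Gaussianity with no condition on the rank or the range of the observation noise. Theorem~\ref{thm:gauss} does so on finite time intervals, for nonexploding systems with locally bounded, locally Lipschitz coefficients and a conditionally Gaussian initial state. It needs no moment assumptions, and it identifies the covariance of the whole hidden trajectory. Theorem~\ref{thm:filter} gives the posterior statistics as limits of regularized filters. Its formula for the mean assumes continuously differentiable coefficient matrices, and it contains a correction that has no counterpart in the nonsingular theory. Two exactly solvable examples show that the correction cannot be omitted, and that Gaussianity can fail just outside the Lipschitz class.

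Section~\ref{sec:2} sets up the model, reviews earlier work and states the main theorems. Section~\ref{sec:3} treats conditional sampling. Section~\ref{sec:4} contains three case studies, and Section~\ref{sec:5} concludes. The proofs are in the Appendix.

\section{The CGNS Modeling Framework with Degenerate Observation Noise}\label{sec:2}

\subsection{Basic Concepts}

Fix $0<T<\infty$ and a filtered probability space $(\Omega,\cF,\{\cF_t\},\pp)$ satisfying the usual conditions, with a $d$-dimensional Wiener process $\vw$. The observed process $\vx$ takes values in $\rr^k$ and the hidden process $\vy$ in $\rr^l$. Complex systems are included by separating real and imaginary parts. Let $\cF^\vx_t$ be the completed $\sigma$-algebra generated by $\vx(s)$, $s\le t$. Posterior means and covariances refer to regular conditional distributions, and Gaussian distributions may be degenerate.

For a function $\vz$ of time, write $\|\vz\|_t=\sup_{s\le t}|\vz(s)|$. Let $\cC=C([0,T];\rr^k)$. The standard basis vectors of any Euclidean space are denoted by $\ve_j$, and $*$ denotes the Hilbert space adjoint.

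\subsection{Conditionally Gaussian Nonlinear Systems}

A CGNS is a system of It\^o equations
\begin{align}
\rmd\vx&=[\ml^\vx(t,\vx)\vy+\vf^\vx(t,\vx)]\,\rmd t+\ms^\vx(t,\vx)\,\rmd\vw,\label{eq:x}\\
\rmd\vy&=[\ml^\vy(t,\vx)\vy+\vf^\vy(t,\vx)]\,\rmd t+\ms^\vy(t,\vx)\,\rmd\vw,\label{eq:y}
\end{align}
whose coefficients are Borel functions on $[0,T]\times\cC$. The two Wiener processes of \cite{AC} are stacked in $\vw$, so the noises may be correlated. We write $\ml$, $\vf$ and $\ms$ for the coefficients obtained by stacking the $\vx$ block above the $\vy$ block. Coefficients without arguments are evaluated along the observed path.

\subsection{Significance of the Degenerate Case and Earlier Work}

In discrete time, singular noise covariances cause no difficulty, since one can condition one step at a time \cite[Chapter~13]{LS}. Bannai and Kurisaki \cite{BK} give a recent treatment with arbitrary measurable coefficients. In continuous-time linear models Gaussianity is automatic, and the singular theory is concerned with the form of the estimator \cite{BJ,Schumacher}.

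For continuous-time models with nonlinear dependence on $\vx$, Haussmann and Pardoux \cite{HP} and Hara \cite{Hara} extend the Liptser--Shiryaev theory, in particular to non-Gaussian initial conditions. Bugini, Friz, L\^e and Zhang \cite[Section~4]{BFLZ} give a rough path version. These works keep the observation noise nonsingular. Crisan and Pardoux \cite{CP} allow a singular noise coefficient in general nonlinear filtering, provided that the hidden variables enter the observed drift through that coefficient; see also \cite[Section~3.6]{BFLZ}. For \eqref{eq:x}, this requires the range of $\ml^\vx$ to lie in that of $\ms^\vx$, which keeps Girsanov's theorem available. Other particular degeneracies are studied in \cite{CKX,FP}. We know of no earlier proof of conditional Gaussianity for \eqref{eq:x}--\eqref{eq:y} without a structural condition on $\ms^\vx$.

Our proof replaces the change of measure by Gaussian integration by parts and Stein's characterization of the normal distribution \cite{Stein}. Differentiating only in directions that leave the observations unchanged is the idea of the partial Malliavin calculus \cite{NZ}. That causality removes the trace term from the variance of a divergence is familiar from the work of \"Ust\"unel and Zakai \cite{UZ}. Here the relevant directions anticipate the noise, and they are given by a projection that may be discontinuous in $\vx$. The new ingredients are a trace-class estimate for the linearized system and a time weight that makes the unwanted traces vanish (Lemmas~\ref{lem:trace} and~\ref{lem:div}).

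\subsection{Preliminaries and Conditional Gaussianity}

We make three assumptions.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item For each $n$ there is a constant $C_n$ such that every entry $g$ of $\ml$, $\vf$ and $\ms$ satisfies
\[
|g(t,\vz)|\le C_n,\qquad |g(t,\vz)-g(t,\tilde\vz)|\le C_n\|\vz-\tilde\vz\|_t,
\]
whenever $t\in[0,T]$ and $\|\vz\|_T,\|\tilde\vz\|_T\le n$.
\item The initial state is $\cF_0$-measurable, and the distribution of $\vy(0)$ given $\vx(0)$ is $\mathcal N(\vm_0,\mR_0)$. Here $\vm_0$ and $\mR_0\succeq0$ may depend on $\vx(0)$.
\item The solution of \eqref{eq:x}--\eqref{eq:y} almost surely does not explode on $[0,T]$.
\end{enumerate}
The main difference from \cite{AC} is that their nonsingularity condition (5) is absent. We also do without their global bounds, moment conditions, regularity in time, and invertibility of the filter covariance. On the other hand, (A1) applies to the forcing $\vf$, whereas the classical nonsingular theorem allows measurable forcings. Some restriction on $\vf$ is unavoidable here. For instance, $\dot x=\sqrt{|x|}$ has a solution that leaves zero exactly when $y(0)>0$.

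The posterior covariance will be expressed through the system with frozen coefficients. Let
\[
\cH=\rr^l\times L^2([0,T];\rr^d),\qquad \cO=L^2([0,T];\rr^k).
\]
For $w=(w_0,w_1)\in\cH$, let $\eta$ solve $\dot\eta=\ml^\vy\eta+\ms^\vy w_1$ with $\eta(0)=\mR_0^{1/2}w_0$, and set
\begin{equation}\label{eq:YL}
Y_tw=\eta(t),\qquad Lw=\ml^\vx\eta+\ms^\vx w_1.
\end{equation}
These are bounded operators $Y_t:\cH\to\rr^l$ and $L:\cH\to\cO$, determined by the observed path. Let $P$ be the orthogonal projection of $\cH$ onto $\ker L$.

\begin{thm}[\textbf{Conditional Gaussianity}]\label{thm:gauss}
Assume (A1)--(A3). Almost surely, the conditional distribution of $(\vy(t))_{t\le T}$ given $\cF^\vx_T$ is a Gaussian measure on $C([0,T];\rr^l)$, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(\vy(s),\vy(t)\,\big|\,\cF^\vx_T\big)=Y_sPY_t^*,\qquad s,t\in[0,T].
\end{equation}
\end{thm}

See Appendix~\ref{app:gauss} for the proof. The theorem also applies on each subinterval $[0,t]$. We denote the Gaussian distributions of $\vy(t)$ given $\cF_t^\vx$ and given $\cF_T^\vx$ by $\mathcal N(\vm_\nf(t),\mR_\nf(t))$ and $\mathcal N(\vm_\ns(t),\mR_\ns(t))$, for filter and smoother respectively.

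\subsection{Filter and Smoother Posterior Distributions}

The filter covariance need not satisfy a differential equation. If $\dot x=y$ with a constant $y\sim\mathcal N(0,1)$ and $x(0)=0$, it equals one at $t=0$ and zero afterwards. We therefore describe the statistics as limits. For $0<\varepsilon\le1$ and $\lambda\ge0$, let
\begin{equation}\label{eq:r}
r(t)=\varepsilon e^{-2\lambda(T-t)}.
\end{equation}
The regularized filter adds $r$ to the observation noise covariance and is driven by the actual observations:
\begin{align}
\rmd\vm^r&=(\ml^\vy\vm^r+\vf^\vy)\,\rmd t+\mK\big(\rmd\vx-(\ml^\vx\vm^r+\vf^\vx)\,\rmd t\big),&\vm^r(0)&=\vm_0,\label{eq:mean}\\
\dot\mR^r&=\ml^\vy\mR^r+\mR^r(\ml^\vy)^\tran+\ms^\vy(\ms^\vy)^\tran-\mK\mS\mK^\tran,&\mR^r(0)&=\mR_0,\label{eq:ric}
\end{align}
where
\[
\mS=\ms^\vx(\ms^\vx)^\tran+r\mathbf I,\qquad \mK=\big(\mR^r(\ml^\vx)^\tran+\ms^\vy(\ms^\vx)^\tran\big)\mS^{-1}.
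\]
For each observed path, \eqref{eq:ric} is an ordinary Kalman--Bucy Riccati equation. Its solution is nonnegative definite and is bounded by the solution with the last term omitted.

Let $\mP$ solve $\dot\mP=(\ml^\vy-\mK\ml^\vx)\mP$ with $\mP(0)=\mathbf I$. We write $\mP(T;\vx)$ to show its dependence on the observed path, including the dependence through $\mR^r$. The formula for the mean uses one more assumption.
\begin{enumerate}[label=\textbf{(A\arabic*)},start=4]
\item For each $t$, the maps $\ml(t,\cdot)$ and $\ms(t,\cdot)$ are continuously Fr\'echet differentiable on $\cC$.
\end{enumerate}
Under (A4), and with $\mR_0$ held fixed, define the correction
\begin{equation}\label{eq:kappa}
\vk^r=\sum_{j=1}^l\frac{\rmd}{\rmd\alpha}\bigg|_{\alpha=0}\mP(T;\vx+\alpha\vz_j)\,\ve_j,
\qquad \vz_j(t)=\int_0^t r\,\mK^\tran\mP^{-\tran}\ve_j\,\rmd s.
\end{equation}
It is computed from the observed path by solving $l$ linearizations of the equations for $\mR^r$ and $\mP$.

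\begin{thm}[\textbf{Optimal Nonlinear Filter State Estimation}]\label{thm:filter}
Assume (A1)--(A3).
\begin{enumerate}[label=\textbf{(\alph*)}]
\item Almost surely, $\mR^r(T)\to\mR_\nf(T)$ as $\varepsilon\to0$, for any choice of $\lambda=\lambda(\varepsilon)\ge0$.
\item If (A4) also holds, then
\[
\vm^r(T)+\vk^r\longrightarrow\vm_\nf(T)\quad\text{in probability}
\]
as $\varepsilon\to0$ and $\lambda\to\infty$ jointly, at any relative speed.
\item Suppose that, almost surely, the smallest eigenvalue of $\ms^\vx(\ms^\vx)^\tran$ has a positive infimum along the observed path. Then, without (A4), $\vm_\nf$ and $\mR_\nf$ are given by \eqref{eq:mean}--\eqref{eq:ric} with $r=0$.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:filter} for the proof. Part (c) shows how the classical equations \cite[Theorem~2.2]{AC} arise as a special case. The correction is zero if $\ml$ and $\ms$ do not depend on $\vx$, which is why it is absent from linear filtering.

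\begin{rmk}[\textbf{Smoother State Estimation}]\label{rmk:smooth}
For fixed $s$, the stopped process $\vy(t\wedge s)$ satisfies \eqref{eq:y} with the right-hand side multiplied by $1_{\{t\le s\}}$. Hence $(\vy(t),\vy(t\wedge s))$ is the hidden state of another CGNS with the same observations, and this system inherits each of (A1)--(A4). Applying Theorem~\ref{thm:filter} to it and reading off the second block gives $\mR_\ns(s)$ and, under (A4), $\vm_\ns(s)$. No filter covariance is inverted.
\end{rmk}

\section{Optimal Conditional Sampling Procedures}\label{sec:3}

A posterior trajectory is the sum of the posterior mean and a centered fluctuation. The fluctuation needs neither the correction nor the time weight. We generate it as the estimation error of a simulated linear model, following Durbin and Koopman \cite{DK}, and use the smoothing formula of Kailath and Frost \cite{KF}. Other samplers for nonsingular observations are given in \cite{AC,Kurisaki}.

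Let $\hat{\boldsymbol\zeta}$ be a standard normal vector in $\rr^l$, and let $\hat\vw$ and $\hat{\mathbf B}$ be Wiener processes of dimensions $d$ and $k$. Take them independent of each other and of the system. Define
\begin{align}
\rmd\hat\ve_\nf&=\ml^\vy\hat\ve_\nf\,\rmd t+\ms^\vy\rmd\hat\vw-\mK\,\rmd\hat{\mathbf n},\qquad \hat\ve_\nf(0)=\mR_0^{1/2}\hat{\boldsymbol\zeta},\label{eq:forward}\\
\hat\ve_\ns(t)&=\hat\ve_\nf(t)-\mR^r(t)\mP(t)^{-\tran}\int_t^T\mP^\tran(\ml^\vx)^\tran\mS^{-1}\,\rmd\hat{\mathbf n},\label{eq:backward}
\end{align}
where $\rmd\hat{\mathbf n}=\ml^\vx\hat\ve_\nf\,\rmd t+\ms^\vx\rmd\hat\vw+\sqrt r\,\rmd\hat{\mathbf B}$.

\begin{thm}[\textbf{Consistency of Forward and Backward Sampling}]\label{thm:sample}
Assume (A1)--(A3), and let $\varepsilon\to0$ with any $\lambda=\lambda(\varepsilon)\ge0$.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item For each $t$ and almost every observed path, $\vm_\nf(t)+\hat\ve_\nf(t)$ converges in distribution to the filter posterior at time $t$.
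\item For almost every observed path, $\vm_\ns+\hat\ve_\ns$ converges in distribution on $C([0,T];\rr^l)$ to the conditional distribution of $\vy$ given $\cF^\vx_T$.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:sample} for the proof.

\section{Case Studies}\label{sec:4}

\subsection{A Triad Model with Vanishing Observation Noise}

Consider the climate model of \cite[Section~4.1]{AC}, with $\vx=u_1$ and $\vy=(u_2,u_3)^\tran$. Keep the parameter values used there, except that the independent observation noise $\sigma_1$ is set to zero. Then
\[
\ml^\vx=\tfrac12(1+u_1)\,(1,\ 1),\qquad \ms^\vx=\tfrac12(1-u_1)\,(0,\ \sigma_2/\gamma_2,\ \sigma_3/\gamma_3).
\]
At $u_1=1$ the noise vanishes and the coupling does not, so both the nonsingularity condition and the range condition fail. The coefficients are polynomials, so (A1) and (A4) hold. The quadratic terms conserve $u_1^2+u_2^2+u_3^2$, the cubic term decreases it, and the other terms grow at most linearly. This gives (A3). Theorems~\ref{thm:gauss}, \ref{thm:filter}(a)--(b) and~\ref{thm:sample} therefore apply for every conditionally Gaussian initial state.

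\subsection{Bias of the Uncorrected Regularization}

Consider the system
\begin{equation}\label{eq:bias}
\rmd x=(y_1+xy_2)\,\rmd t,\qquad \rmd y_1=\rmd W,\qquad \rmd y_2=0,
\end{equation}
with $x(0)=y_1(0)=0$ and $y_2\sim\mathcal N(0,1)$. It satisfies (A1)--(A4). The velocity obeys $\rmd\dot x=y_2\dot x\,\rmd t+\rmd W$, so the sign of $y_2$ decides between damping and growth.

\begin{thm}[\textbf{Necessity of the Correction}]\label{thm:bias}
For \eqref{eq:bias}, the posterior mean of $y_2$ is
\begin{equation}\label{eq:truemean}
\mu_{\nf,2}(T)=\frac{\dot x(T)^2-T}{2\big(1+\int_0^T\dot x^2\,\rmd t\big)},
\end{equation}
which is negative with positive probability. In contrast, $\mu_2^r(T)\ge0$ almost surely for all $\varepsilon$ and $\lambda$. For $\lambda=0$, almost surely,
\[
\lim_{\varepsilon\to0}\mu^r_2(T)=\mu_{\nf,2}(T)+\frac{T}{2\big(1+\int_0^T\dot x^2\,\rmd t\big)}.
\]
\end{thm}

See Appendix~\ref{app:bias} for the proof. The uncorrected filter never detects damping in this model, however small the artificial noise is. Its bias is the difference between a Stratonovich and an It\^o integral. Related effects are known in parameter estimation for hypoelliptic diffusions \cite{PSW} and in ensemble Kalman filtering \cite{CNNR}.

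\subsection{Failure of Gaussianity beyond the Lipschitz Class}

Assumption (A1) does more than ensure uniqueness of solutions.

\begin{thm}[\textbf{A Uniquely Solvable CGNS with a Bimodal Posterior}]\label{thm:sharp}
For every $q>1$ there is a CGNS on $[0,1]$ with $k=2$ and $l=3$, of the form
\[
\rmd\vx=\ml^\vx(t,\vx(t))\,\vy\,\rmd t,\qquad \rmd\vy=0,\qquad \vx(0)=0,\qquad \vy\sim\mathcal N(0,\mathbf I),
\]
with the following properties. The matrix $\ml^\vx$ is bounded and continuous, and its modulus of continuity in space is $O(\delta\log^q(1/\delta))$ as $\delta\to0$, uniformly in time. The equation has exactly one solution for every value of $\vy$. With positive probability, the distribution of $y_3$ given $\cF_1^\vx$ has a density with two modes.
\end{thm}

See Appendix~\ref{app:sharp} for the proof. In particular, Theorem~\ref{thm:gauss} fails for coefficients that are H\"older continuous of every order below one, even under pathwise uniqueness. The construction uses the classical fibration of $\rr^3$ by skew lines that comes from the Hopf fibration; see \cite{OT}.

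\section{Conclusion}\label{sec:5}

Under (A1)--(A3), conditional Gaussianity holds whatever the degeneracy of the observation noise. Regularization recovers the posterior covariance and fluctuations directly. Under (A4), it recovers the mean after the time weighting \eqref{eq:r} and the correction \eqref{eq:kappa}. We have not obtained rates for these limits, and we have not decided whether Gaussianity holds for the borderline modulus $\delta\log(1/\delta)$.

\section{Appendix}

\subsection{Preliminary Definitions and Lemmas}

The lemmas in this subsection are deterministic. The first two hold for arbitrary bounded measurable coefficient paths. Identifying a function of time with its multiplication operator, put
\[
\nu=\sqrt r,\qquad M=\nu^{-1}L,\qquad Q=(I+M^*M)^{-1}.
\]
The operators $Q$, $MQ$ and $MQM^*$ have norm at most one.

\begin{lem}[\textbf{Vanishing Regularization}]\label{lem:proj}
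For each $h\in\cH$, we have $Qh\to Ph$ and $MQh\to0$ as $\varepsilon\to0$, for any choice of $\lambda$.
\end{lem}
\begin{proof}
Let $u=Qh$ and $v=Mu$. Since $h-u=M^*v$, we have $Pu=Ph$ and
\[
\|u\|^2+\|v\|^2=\langle h,u\rangle\le\|h\|^2.
\]
Also $\|Lu\|\le\sqrt\varepsilon\|h\|$. Every weak limit point of $u$ thus lies in $\ker L$, and so equals $Ph$. It follows that $\|u\|^2+\|v\|^2\to\|Ph\|^2$. As $\|u\|^2=\|Ph\|^2+\|u-Ph\|^2$, both claims follow.
\end{proof}

The next lemma is the classical duality between filtering and control.

\begin{lem}[\textbf{Duality}]\label{lem:dual}
For $\vb\in\rr^l$, let $h=Y_T^*\vb$ and $\vp(t)=\mP(t)^{-\tran}\mP(T)^\tran\vb$. Then
\[
Qh=\big(\mR_0^{1/2}\vp(0),\ (\ms^\vy-\mK\ms^\vx)^\tran\vp\big),\qquad LQh=r\mK^\tran\vp,\qquad \mR^r(T)=Y_TQY_T^*.
\]
\end{lem}
\begin{proof}
Let $u=(u_0,u_1)$ be the claimed value of $Qh$, and let $\psi=\mK^\tran\vp$. We have $\dot\vp=-(\ml^\vy-\mK\ml^\vx)^\tran\vp$. Together with \eqref{eq:ric}, this gives $\frac{\rmd}{\rmd t}(\mR^r\vp)=\ml^\vy\mR^r\vp+\ms^\vy u_1$. Hence $Y_tu=\mR^r(t)\vp(t)$, and
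\[
Lu=\big(\ml^\vx\mR^r+\ms^\vx(\ms^\vy)^\tran\big)\vp-\ms^\vx(\ms^\vx)^\tran\psi=r\psi.
\]
For any $w\in\cH$ we have $\frac{\rmd}{\rmd t}(\vp^\tran Y_tw)=\psi^\tran Lw+u_1^\tran w_1$. Integration gives $h=L^*\psi+u=(I+M^*M)u$. Finally, $Y_TQY_T^*\vb=Y_Tu=\mR^r(T)\vb$.
\end{proof}

\begin{defn}[\textbf{Causal and Dominated Operators}]
An operator $G$ between spaces of functions on $[0,T]$ is \emph{causal} if, for every $t$, the function $Gw$ vanishes on $[0,t]$ whenever $w$ does. Let $\cB$ be the space of bounded Borel functions $[0,T]\to\rr^k$ with the supremum norm. An operator $G:\cB\to L^2([0,T];\rr^m)$ is \emph{dominated by} $\phi\in L^2[0,T]$ if $(GX)(t)=G_tX$ for linear maps $G_t:\cB\to\rr^m$ of norm at most $\phi(t)$.
\end{defn}

Write $\|\cdot\|_\HS$ and $\|\cdot\|_\TR$ for the Hilbert--Schmidt and trace norms. If $G$ is dominated by $\phi$ and $E:\cO\to\cB$ is bounded, then
\begin{equation}\label{eq:dom}
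\|GE\|_\HS\le\sqrt m\,\|\phi\|\,\|E\|,\qquad \|GE\|_\TR\le\sqrt{m\operatorname{rank}E}\,\|\phi\|\,\|E\|.
\end{equation}
The first bound follows from $\|GE\|_\HS^2=\int_0^T\|G_tE\|_\HS^2\,\rmd t$. The second follows from the first and the Cauchy--Schwarz inequality for the singular values.

\begin{lem}[\textbf{Exponential Weights}]\label{lem:weight}
Let $\|\cdot\|_\bullet$ be the Hilbert--Schmidt or the trace norm. Let $G:\cO\to L^2([0,T];\rr^m)$ be causal with $\|G\|_\bullet<\infty$. Then
\[
\|\nu^{-1}G\nu\|_\bullet\le\|G\|_\bullet,\qquad \lim_{\lambda\to\infty}\|\nu^{-1}G\nu\|_\bullet=0.
\]
In particular, a causal trace-class operator on $\cO$ has trace zero.
\end{lem}
\begin{proof}
The kernel $G(t,s)$ vanishes for $s>t$, so $\nu^{-1}G\nu$ has kernel $e^{-\lambda|t-s|}G(t,s)$. The function $e^{-\lambda|\cdot|}$ is the characteristic function of a probability distribution. After complexification, $\nu^{-1}G\nu$ is therefore an average over $\alpha$ of the unitary conjugates $e^{i\alpha t}Ge^{-i\alpha t}$. This proves the inequality.

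Let $S_a$ be the delay by $a>0$, with value zero on $[0,a)$. These contractions converge strongly to the identity as $a\to0$. Approximating $G$ by operators of finite rank shows that $\|G-S_aG\|_\bullet\to0$. Since $G-S_aG$ is causal and $\nu^{-1}S_a=e^{-\lambda a}S_a\nu^{-1}$,
\[
\|\nu^{-1}G\nu\|_\bullet\le\|G-S_aG\|_\bullet+e^{-\lambda a}\|G\|_\bullet.
\]
Let $\lambda\to\infty$ and then $a\to0$. The last assertion, a classical fact about Volterra operators, follows because conjugation preserves the trace.
\end{proof}

We also use the following facts of Malliavin calculus \cite[Sections~1.2--1.4]{Nualart}. Let $D$ and $\delta$ be the derivative and the divergence for $\vw$, over $H=L^2([0,T];\rr^d)$, and write $D_wF=\langle DF,w\rangle$.
\begin{enumerate}[label=\textbf{(M\arabic*)}]
\item If $F_n\to F$ in $L^2$ and $DF_n$ is bounded in $L^2$, then $F\in\DD$ and $DF_n\to DF$ weakly.
\item Let $F=F(\vw)$ be square integrable with values in a separable Hilbert space. Put $\vw^\theta=\vw\cos\theta+\tilde\vw\sin\theta$, where $\tilde\vw$ is an independent copy of $\vw$. If the right-hand side of
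\[
\E\|DF\|^2\le\liminf_{\theta\to0}\theta^{-2}\,\E|F(\vw^\theta)-F(\vw)|^2
\]
is finite, then $F\in\DD$ and the inequality holds. Indeed, by Mehler's formula the expectation on the right is $2\sum_n(1-\cos^n\theta)\E|F_n|^2$, where $F_n$ are the chaos components, and Fatou's lemma applies.
\item If $a\in\DD(H)$ is adapted, then $\delta(a)=\int_0^Ta^\tran\rmd\vw$. For deterministic $w$, we have $D_w\delta(a)=\langle a,w\rangle+\int_0^T(D_wa)^\tran\rmd\vw$.
\item If $u\in\DD(H)$ and $F\in\DD$, then
\[
\E[F\delta(u)]=\E[D_uF],\qquad \E[\delta(u)^2]=\E\|u\|^2+\E\tr\big((Du)^2\big),
\]
where $Du$ is the operator $w\mapsto D_wu$. If $F$ and $\|u\|$ are bounded, then $\delta(Fu)=F\delta(u)-D_uF$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

We begin with three reductions, which also serve for Theorem~\ref{thm:filter}.

\emph{Bounded coefficients.} Let $\chi_n:\rr^k\to\rr^k$ be smooth, compactly supported, and equal to the identity on the ball of radius $n$. Replace each coefficient $g(t,\vz)$ by $g(t,\chi_n\circ\vz)$. The new coefficients satisfy (A1) with a single constant, and (A4) is preserved. The new system is locally Lipschitz with linear growth, so it has a unique strong solution with the given initial state and noise. The two solutions agree until $|\vx|$ reaches $n$. Hence the event $\{\|\vx\|_T<n\}$ is the same for both systems and is observable in both. On this event, their conditional distributions and all the quantities defined in Section~\ref{sec:2} coincide. By (A3), these events exhaust $\Omega$ up to a null set.

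\emph{Deterministic $\vx(0)$.} We condition on $\vx(0)$. Then $\vm_0$ and $\mR_0$ are deterministic, and $\vy(0)$ is Gaussian and independent of $\vw$. Convergence in probability under almost every such conditioning implies convergence in probability.

\emph{Deterministic $\vy(0)$.} The assertions concern only the joint distribution of $(\vx,\vy)$. We may therefore start at time $-1$ with $\vy(-1)=\vm_0$, and use $\rmd\vx=0$ and $\rmd\vy=\mR_0^{1/2}\rmd\vw_0$ on $[-1,0)$. Here $\vw_0$ consists of $l$ additional noise components, and $r$ is extended by \eqref{eq:r}. On $[-1,0)$ we have $\mK=0$ and $\mP=\mathbf I$, so $\vm^r(T)$, $\mR^r(T)$ and $\vk^r$ are unchanged. The old space $\cH$ embeds isometrically in the new one, with $w_0$ represented by a constant function on $[-1,0)$. The operators $L$ and $Y_t$, $t\ge0$, vanish on its orthogonal complement, so \eqref{eq:cov} is unchanged too.

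After relabeling time, we may thus assume that the coefficients are bounded and globally Lipschitz, that the initial state is deterministic, and that $\cH=L^2([0,T];\rr^d)$. Gronwall's inequality and the exponential martingale inequality then give
\begin{equation}\label{eq:exp}
\E\exp(c\|\vy\|_T)<\infty\qquad\text{for every }c.
\end{equation}
Write $\mom{V}{p}=(\E\|V\|_T^p)^{1/p}$. Constants denoted by $C$ or $C_p$ never depend on $\varepsilon$ or $\lambda$.

\begin{lem}[\textbf{Stability Estimate}]\label{lem:gronwall}
Let $U$ and $V$ be continuous adapted processes in a separable Hilbert space, with
\[
V(t)=U(t)+\int_0^t\beta\,\rmd s+\int_0^t\varsigma\,\rmd\vw,\qquad |\beta(t)|\le C(1+|\vy(t)|)\|V\|_t,\qquad|\varsigma(t)|\le C\|V\|_t.
\]
Then $\mom{V}{p}\le C_p\mom{U}{2p}$ for every $p\ge2$.
\end{lem}
\begin{proof}
Put $\vartheta(t)=\exp\big(-2C\int_0^t(1+|\vy|)\,\rmd s\big)$, $m(t)=\|\vartheta V\|_t$ and $N(t)=\int_0^t\vartheta\varsigma\,\rmd\vw$. Since $\vartheta$ decreases, $\vartheta(t)\|V\|_t\le m(t)$. Consequently $|\vartheta\varsigma|\le Cm$ and $\vartheta(t)\int_0^t|\beta|\,\rmd s\le m(t)/2$. Integration by parts gives $\vartheta(t)|\int_0^t\vartheta^{-1}\rmd N|\le2\|N\|_t$. Hence
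\[
m(t)\le2\|U\|_T+4\|N\|_t.
\]
The Burkholder--Davis--Gundy and Gronwall inequalities, applied after stopping, give $\|m(T)\|_{L^{2p}}\le C_p\mom{U}{2p}$. Now use $\|V\|_T\le m(T)/\vartheta(T)$, H\"older's inequality and \eqref{eq:exp}.
\end{proof}

The next lemma supplies derivatives of the coefficients. It is essential that they depend on the observed path alone.

\begin{lem}[\textbf{An Observable Chain Rule}]\label{lem:chain}
The variables $\vx(t)$ and $\vy(t)$ belong to $\DD$, as does every Lipschitz function of $\vx$ with values in a separable Hilbert space. The process $D(\vx,\vy)$ has a continuous version. For each coefficient entry $g$, there are vector measures $g'_t$, progressively measurable for $\{\cF^\vx_t\}$, whose integrals $g'_t[X]$ satisfy
\[
|g_t'[X]|\le C\|X\|_t\quad(X\in\cB),\qquad D_wg(t,\vx)=g_t'[D_w\vx]\quad(w\in\cH),
\]
for $\rmd t\otimes\pp$-almost all $(t,\omega)$. If $g(t,\cdot)$ is continuously differentiable, $g_t'$ may be taken to be its derivative at $\vx$.
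\end{lem}
\begin{proof}
Let $(\vx^\theta,\vy^\theta)$ be the solution driven by $\vw^\theta$. Its difference from $(\vx,\vy)$ satisfies the hypotheses of Lemma~\ref{lem:gronwall} with $U=\int\ms(s,\vx^\theta)\,\rmd(\vw^\theta-\vw)$. The difference is therefore $O(\theta)$ in each norm $\mom{\cdot}{p}$. By (M2), Lipschitz functions of $\vx$ belong to $\DD$. So do $\vx(t)$, $\vy(t)$, $\ms$ and $\ml\vy+\vf$, with norms bounded in $t$. By (M3), $D(\vx,\vy)(t)$ is the sum of $\ms1_{[0,t]}$, a time integral and an It\^o integral, both with square-integrable Hilbert-valued integrands. It thus has a continuous version with $\mom{D(\vx,\vy)}{2}<\infty$.

Let $t_j=jT/n$, and let $\iota_n\vz$ be the polygon with value $\vz(t_{\max(j-1,0)})$ at $t_j$. Then $\|\iota_n\vz\|_t\le\|\vz\|_t$ and $\iota_n\vz\to\vz$ in $\cC$. The function $g(t,\iota_n\vz)$ depends on finitely many values of $\vz$. Mollify it in these values with radius $1/n$, and call the result $g_n(t,\vz)$. Then $g_n\to g$ pointwise and boundedly. The derivative $g'_{n,t}$ of $g_n(t,\cdot)$ at $\vx$ has the stated measurability, bound and chain rule, with a constant independent of $n$.

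Choose a dense sequence $(X_m)$ in the unit ball of $\cC$. The arrays $(2^{-m}g'_{n,t}[X_m])_m$ are bounded in $L^2(\rmd t\otimes\pp;\ell^2)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\bar g_n$ of $g_n,g_{n+1},\dots$ whose arrays converge almost everywhere. By the uniform bound, $\bar g'_{n,t}$ then converges weak-$*$ in $\cC^*$ almost everywhere. Let $g'_t$ be the limit where it exists, and zero elsewhere. It is a measure carried by $[0,t]$ with the required measurability and bound. For each $w$, dominated convergence gives
\[
D_w\bar g_n(t,\vx)=\bar g'_{n,t}[D_w\vx]\longrightarrow g'_t[D_w\vx]\quad\text{in }L^2(\rmd t\otimes\pp).
\]
The chain rule follows from (M1), first for a countable dense set of $w$ and then for all $w$ by continuity. If $g(t,\cdot)$ is continuously differentiable, we instead apply the ordinary chain rule to $g(t,\iota_n\vx)$ and pass to the limit directly.
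\end{proof}

For an adapted c\`adl\`ag process $V=(V^\vx,V^\vy)$ with $k+l$ components, define the linearized integral operator
\[
\cA V(t)=\int_0^t\big(\ml'_s[V^\vx]\,\vy+\vf'_s[V^\vx]+\ml V^\vy\big)\rmd s+\int_0^t\ms'_s[V^\vx]\,\rmd\vw.
\]
The components may take values in a separable Hilbert space. Let $U(t)\in\cO^{k+l}$ have components $U_i(t)=1_{[0,t]}\ve_i$ for $i\le k$, and zero for $i>k$. The equation
\begin{equation}\label{eq:Z}
Z=U+\cA Z
\end{equation}
has a continuous adapted solution, obtained by Picard iteration after stopping $\vy$. By Lemma~\ref{lem:gronwall}, it is unique and $\mom{Z}{p}<\infty$ for all $p$. Each $Z_i(t)\in\cO$ is supported in $[0,t]$, because this is true of every Picard iterate. We obtain bounded causal operators from $\cO$ to $\cC$ by setting
\[
(J\psi)(t)=\langle Z^\vx(t),\psi\rangle,\qquad (J_0\psi)(t)=\int_0^t\psi\,\rmd s,\qquad J_1=J-J_0,
\]
where the inner product is taken componentwise.

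\begin{lem}[\textbf{Factorization of the Derivative}]\label{lem:factor}
Almost surely, for all $w\in\cH$ and $t\le T$,
\begin{equation}\label{eq:factor}
D_w\vx=JLw,\qquad D_w\vy(t)=Y_tw+\langle Z^\vy(t),Lw\rangle.
\end{equation}
\end{lem}
\begin{proof}
We first show that $\langle\cA Z,\psi\rangle=\cA\langle Z,\psi\rangle$ for progressively measurable $\psi\in L^2(\Omega;\cO)$. The process $\langle Z,\psi\rangle$ is adapted by the support property of $Z$. Let $\psi=F1_{(s,s']}\ve_i$ with $F$ bounded and $\cF_s$-measurable. Then $\langle Z,1_{(s,s']}\ve_i\rangle$ vanishes up to time $s$, so $F$ can be moved inside the integrals defining $\cA$. Sums of such processes are dense, and both sides converge in probability under convergence of $\psi$ in $L^2(\Omega;\cO)$. This proves the claim.

Fix a deterministic $w$. Then $Lw$ is progressively measurable with bounded norm, so $\langle Z,Lw\rangle$ solves
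\[
V=(J_0Lw,0)+\cA V.
\]
Differentiate \eqref{eq:x}--\eqref{eq:y} using (M3) and Lemma~\ref{lem:chain}, and subtract the equation for $Y_tw$ from the hidden block. By \eqref{eq:YL}, the process $(D_w\vx(t),D_w\vy(t)-Y_tw)$ solves the same equation. The two solutions agree by Lemma~\ref{lem:gronwall}. Both sides of \eqref{eq:factor} are continuous in $w$, so a countable dense set of $w$ suffices.
\end{proof}

The integration operator $J_0$ is not of trace class on $\cO$, but it is deterministic. The remainder $J_1$ depends on the hidden noise, but it is more regular.

\begin{lem}[\textbf{Trace-Class Estimate}]\label{lem:trace}
There is a random variable $\rho\in L^2(\Omega)$ such that, almost surely, every operator $G$ dominated by $\phi$ satisfies
\[
\|GJ\|_\HS+\|GJ_1\|_\TR\le C\rho\,\|\phi\|.
\]
\end{lem}
\begin{proof}
For $p>6$, the Burkholder--Davis--Gundy and H\"older inequalities give
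\[
\|\cA V(t)-\cA V(s)\|_{L^p}\le C_p|t-s|^{1/2}\mom{V}{2p}.
\]
Partition $[0,T]$ into $n$ equal intervals $I_j$, each containing its left endpoint $t_j$, and let $\pi_nV=V(t_j)$ on $I_j$. Kolmogorov's continuity theorem yields
\begin{equation}\label{eq:holder}
\mom{(1-\pi_n)\cA V}{p}\le C_pn^{-1/3}\mom{V}{2p}.
\end{equation}
Since $U$ is H\"older continuous of order $1/2$, \eqref{eq:Z} and \eqref{eq:holder} give $\mom{Z-\pi_nZ}{p}\le C_pn^{-1/3}$ for all $p$. Now decompose
\begin{equation}\label{eq:split}
\cA Z=\cA\pi_nZ+\pi_n\cA(Z-\pi_nZ)+(1-\pi_n)\cA(Z-\pi_nZ).
\end{equation}
The integrands in $\cA(1_{I_j}\ve_i)$ vanish before $t_j$, and $Z_i(t_j)$ is $\cF_{t_j}$-measurable. Therefore
\[
\cA\pi_nZ=\sum_{i,j}Z_i(t_j)\,\cA(1_{I_j}\ve_i).
\]
The second term of \eqref{eq:split} takes only $n$ values. All components of the first two terms thus lie, at all times, in one random subspace of $\cO$ of dimension at most $2(k+l)n$. Their $\vx$ components define an operator $E_n:\cO\to\cB$ of at most that rank. Since $J_1\psi=\langle(\cA Z)^\vx,\psi\rangle$, applying \eqref{eq:holder} to the third term gives
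\[
\big(\E\|J_1-E_n\|^2\big)^{1/2}\le Cn^{-2/3}.
\]
As $2/3>1/2$, the variable
\[
\rho=\|J\|+\|E_1\|+\sum_{j\ge0}2^{j/2}\|E_{2^{j+1}}-E_{2^j}\|
\]
belongs to $L^2$. Moreover, $J_1=E_1+\sum_{j\ge0}(E_{2^{j+1}}-E_{2^j})$ almost surely. Apply \eqref{eq:dom} to $J$ and to each term of this series.
\end{proof}

The quantities $\mR^r$, $\mK$, $\mP^{\pm1}$, $Y_t$ and $L$ are differentiable functions of the bounded coefficient paths $(\ml,\ms)$. For any quantity $F$ built from them and any $X\in\cB$, let $F'[X]$ be the derivative in the direction $t\mapsto(\ml'_t[X],\ms'_t[X])$. The map $F'$ is determined by the observed path. For fixed $r$, the matrices $\mR^r(t)$, $\mK(t)$ and $\mP(t)^{\pm1}$ are bounded Lipschitz functions of $\vx$, uniformly in $t$. Applying $D$ to their defining equations gives the same linear equations as those for the primed quantities. Hence, for these matrices and their products with the coefficients,
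\begin{equation}\label{eq:prime}
D_wF=F'[D_w\vx]=F'[JLw].
\end{equation}
Without assuming (A4), we now define
\[
\vk^r=\sum_{j=1}^l\mP(T)'[\vz_j]\,\ve_j.
\]
This vector is bounded for fixed $r$ and is $\cF_T^\vx$-measurable. Under (A4) we choose the classical derivatives in Lemma~\ref{lem:chain}, and it agrees with \eqref{eq:kappa}.

Fix $\vb\in\rr^l$, and set
\[
\xi=\vb^\tran\vy(T),\qquad m^r=\vb^\tran(\vm^r(T)+\vk^r),\qquad h=Y_T^*\vb,\qquad u=Qh,\qquad v=Mu.
\]
The norms of $h$, $u$ and $v$ are bounded by a constant $C$. The following lemma is the main step.

\begin{lem}[\textbf{The Corrected Error Is Almost a Divergence}]\label{lem:div}
We have $u\in\DD(\cH)$. Along any sequence with $\varepsilon\to0$ and $\lambda\to\infty$,
\begin{equation}\label{eq:div}
\E|\xi-m^r-\delta(u)|^2\to0,\qquad \E[\delta(u)^2]\to\E\|Ph\|^2.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: reduction to two traces.} By Lemma~\ref{lem:dual},
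\[
u=\sum_{j=1}^lc_ja_j,\qquad c_j=\vb^\tran\mP(T)\ve_j,\qquad a_j=(\ms^\vy-\mK\ms^\vx)^\tran\mP^{-\tran}\ve_j.
\]
The same lemma, applied pathwise with terminal vector $\mP(T)^{-\tran}\ve_j$, gives $J_0La_j=\vz_j$. The $c_j$ and $a_j$ are bounded Lipschitz functions of $\vx$, so $u\in\DD(\cH)$. The $a_j$ are adapted.

The error $\vy-\vm^r$ starts at zero and satisfies
\[
\rmd(\vy-\vm^r)=(\ml^\vy-\mK\ml^\vx)(\vy-\vm^r)\,\rmd t+(\ms^\vy-\mK\ms^\vx)\,\rmd\vw.
\]
By variation of constants, $\xi-\vb^\tran\vm^r(T)=\sum_jc_j\delta(a_j)$. Using (M4), \eqref{eq:prime} and $J=J_0+J_1$, we find
\[
\delta(u)=\sum_jc_j\delta(a_j)-\sum_jc_j'[JLa_j]=\xi-m^r-\sum_jc_j'[J_1La_j].
\]
To recognize the last sum as a trace, write
\[
Lu'J_1=\sum_j(La_j)\,c_j'[J_1\,\cdot\,]+\sum_jc_j\,La_j'J_1.
\]
Each $a_j'$ is causal and dominated by a constant that depends on $r$. By Lemmas~\ref{lem:trace} and~\ref{lem:weight}, $La_j'J_1$ is of trace class and has trace zero. The rank-one terms have traces $c_j'[J_1La_j]$. Since conjugation by $\nu$ preserves the trace,
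\begin{equation}\label{eq:trace1}
|\xi-m^r-\delta(u)|=|\tr(Lu'J_1)|\le\|Mu'J_1\nu\|_\TR.
\end{equation}
Next, $Du=u'JL$ by \eqref{eq:prime}, and $u'J$ is Hilbert--Schmidt by Lemma~\ref{lem:trace}. Cyclicity of the trace gives
\begin{equation}\label{eq:trace2}
\big|\tr\big((Du)^2\big)\big|=\big|\tr\big((Mu'J\nu)^2\big)\big|\le\|Mu'J\nu\|_\HS^2.
\end{equation}

\emph{Step 2: estimates uniform in $r$.} Let $(N,\|\cdot\|_\bullet)$ denote either $(J,\|\cdot\|_\HS)$ or $(J_1,\|\cdot\|_\TR)$. The identity $(I+M^*M)u=h$ holds for all coefficient paths. Differentiating it gives
\begin{equation}\label{eq:uprime}
Mu'[X]=MQ\,h'[X]-MQ\,L'[X]^*\nu^{-1}v-MQM^*\,\nu^{-1}L'[X]u.
\end{equation}
The leading factors $MQ$ and $MQM^*$ are contractions. We estimate the three remaining maps of $X$, each composed with $N\nu$.

For the first, $h=(\ms^\vy)^\tran\vp_0$, where $-\dot\vp_0=(\ml^\vy)^\tran\vp_0$ and $\vp_0(T)=\vb$. So $h'$ is dominated by a constant $C$, and Lemma~\ref{lem:trace} gives $\|h'N\nu\|_\bullet\le C\rho\sqrt\varepsilon$.

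For the other two we need the derivative of $L$. If $w\in\cH$ and $\eta(t)=Y_tw$, then
\begin{equation}\label{eq:Lprime}
\begin{aligned}
L'[X]w&=(\ml^\vx)'[X]\eta+(\ms^\vx)'[X]w+\ml^\vx\eta',\\
\dot\eta'&=(\ml^\vy)'[X]\eta+(\ms^\vy)'[X]w+\ml^\vy\eta',\qquad\eta'(0)=0.
\end{aligned}
\end{equation}

For the second map, put $\vq^\vx=\nu^{-1}v$. Let $\vq^\vy$ solve
\[
-\dot\vq^\vy=(\ml^\vy)^\tran\vq^\vy+(\ml^\vx)^\tran\vq^\vx,\qquad\vq^\vy(T)=0,
\]
and stack the two as $\vq$. Integration by parts in \eqref{eq:Lprime} gives
\[
L'[X]^*\nu^{-1}v=\ms'[X]^\tran\vq+Y^*\big(\ml'[X]^\tran\vq\big),
\]
where $Y:\cH\to L^2([0,T];\rr^l)$ is the map $w\mapsto\eta$, of norm at most $C$. Since $\nu$ is nondecreasing,
\[
|\vq^\vy(t)|\le C\int_t^T\nu^{-1}|v|\,\rmd s\le C\nu(t)^{-1}\|v\|.
\]
The causal operators $G_1X=\ms'[X]^\tran\nu\vq$ and $G_2X=\ml'[X]^\tran\nu\vq$ are therefore dominated by $C(|v(t)|+\|v\|)$. The second map composed with $N\nu$ equals
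\[
\nu^{-1}G_1N\nu+Y^*\nu^{-1}G_2N\nu.
\]
By Lemmas~\ref{lem:weight} and~\ref{lem:trace}, its $\bullet$-norm is at most $C\rho\|v\|$.

For the third map, let $G^wX=L'[X]w$. By \eqref{eq:Lprime}, $G^w$ is causal and dominated by $C(|w(t)|+\|w\|)$. Writing $u=Ph+(u-Ph)$ and using the same two lemmas gives
\[
\|\nu^{-1}G^uN\nu\|_\bullet\le\|\nu^{-1}G^{Ph}N\nu\|_\bullet+C\rho\|u-Ph\|.
\]

\emph{Step 3: passage to the limit.} Inserting these bounds in \eqref{eq:uprime} yields
\begin{equation}\label{eq:key}
\|Mu'N\nu\|_\bullet\le C\rho\big(\sqrt\varepsilon+\|v\|+\|u-Ph\|\big)+\|\nu^{-1}G^{Ph}N\nu\|_\bullet.
\end{equation}
The first term tends to zero almost surely by Lemma~\ref{lem:proj}. The operator $G^{Ph}N$ is causal, does not depend on $r$, and has $\bullet$-norm at most $C\rho$. The second term therefore tends to zero almost surely by Lemma~\ref{lem:weight}. Both terms are bounded by $C\rho$, so \eqref{eq:key} tends to zero in $L^2(\Omega)$.

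The first claim now follows from \eqref{eq:trace1}. The second follows from (M4) and \eqref{eq:trace2}, because $\E\|u\|^2\to\E\|Ph\|^2$ by Lemma~\ref{lem:proj} and bounded convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gauss}}]
Take a sequence with $\varepsilon\to0$ and $\lambda\to\infty$. By \eqref{eq:div}, the variables $m^r$ are bounded in $L^2(\Omega,\cF_T^\vx)$. Along a subsequence they converge weakly to an $\cF^\vx_T$-measurable variable $m$.

Let $\varphi$ be smooth and bounded with bounded derivative. Let $\Gamma$ be a function of the same kind of finitely many values of $\vx$, and put $F=\varphi(\xi)\Gamma$. By \eqref{eq:factor},
\[
\big|D_uF-\varphi'(\xi)\,\Gamma\,\langle h,u\rangle\big|\le C\|Z\|_T\|Lu\|\le C\|Z\|_T\sqrt\varepsilon.
\]
Also $\langle h,u\rangle\to\|Ph\|^2$ boundedly. Passing to the limit in $\E[F\delta(u)]=\E[D_uF]$ with the help of \eqref{eq:div}, we obtain
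\[
\E\big[\Gamma\,\varphi(\xi)(\xi-m)\big]=\E\big[\Gamma\,\varphi'(\xi)\|Ph\|^2\big].
\]
The variables $\Gamma$ form an algebra that generates $\cF_T^\vx$. Hence
\begin{equation}\label{eq:stein}
\E\big[\varphi(\xi)(\xi-m)\,\big|\,\cF_T^\vx\big]=\|Ph\|^2\,\E\big[\varphi'(\xi)\,\big|\,\cF_T^\vx\big].
\end{equation}
The conditional characteristic function $\chi$ of $\xi$ is almost surely continuously differentiable, since $\xi$ is integrable. Apply \eqref{eq:stein} to $\varphi(\xi)=e^{i\alpha\xi}$ for rational $\alpha$ and use continuity. This gives
\[
\chi'(\alpha)=(im-\alpha\|Ph\|^2)\chi(\alpha)\qquad\text{for all }\alpha.
\]
So $\xi$ is conditionally $\mathcal N(m,\|Ph\|^2)$. As this holds for all rational $\vb$, the vector $\vy(T)$ is conditionally Gaussian with covariance $Y_TPY_T^*$.

Finally, given $s_1,\dots,s_n$, append the stopped processes $\vy(\cdot\wedge s_j)$ to the hidden state, as in Remark~\ref{rmk:smooth}. The enlarged system satisfies the same assumptions and has the same operator $L$. Its terminal operator is $(Y_T,Y_{s_1},\dots,Y_{s_n})$. Therefore $(\vy(s_1),\dots,\vy(s_n))$ is conditionally Gaussian with covariance \eqref{eq:cov}. Take the times from a countable dense set and use continuity of paths to finish the proof.
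\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}\label{app:filter}

\begin{proof}
\textbf{(a)} Lemmas~\ref{lem:proj} and~\ref{lem:dual} give $\mR^r(T)=Y_TQY_T^*\to Y_TPY_T^*$. The limit is $\mR_\nf(T)$ by Theorem~\ref{thm:gauss}.

\textbf{(b)} We use the reductions and notation of Appendix~\ref{app:gauss}. There we showed that $m=\vb^\tran\vm_\nf(T)=\E[\xi\mid\cF_T^\vx]$ and $\E|\xi-m|^2=\E\|Ph\|^2$. Since $m^r$ is $\cF_T^\vx$-measurable, \eqref{eq:div} gives
\[
\E|m^r-m|^2=\E|\xi-m^r|^2-\E|\xi-m|^2\longrightarrow0
\]
along every sequence with $\varepsilon\to0$ and $\lambda\to\infty$. Undoing the reductions gives convergence in probability. Assumption (A4) is needed only to identify $\vk^r$ with \eqref{eq:kappa}.

\textbf{(c)} Consider a path along which the smallest eigenvalue has a positive infimum. Then $\mS^{-1}$ is bounded uniformly in $r$ and $t$. It follows that $\mR^r$, $\mK$ and $\mP^{\pm1}$ converge uniformly to their values for $r=0$, and that the linear map $\mP(T)'$ stays bounded. Hence $\|\vz_j\|_T=O(\varepsilon)$ and $\vk^r=O(\varepsilon)$. The argument for (b), with the correction defined in Appendix~\ref{app:gauss}, then gives $\vm^r(T)\to\vm_\nf(T)$ in probability. On the other hand,
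\[
\vm^r(T)=\mP(T)\Big(\vm_0+\int_0^T\mP^{-1}\big[\vf^\vy\rmd t+\mK(\rmd\vx-\vf^\vx\rmd t)\big]\Big).
\]
By uniform convergence of the integrands, this converges in probability to its value for $r=0$. Together with (a), this proves the claim at time $T$. The same argument applies at each earlier time.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

\begin{proof}
Fix the observed path, and consider the linear Gaussian model
\[
\rmd\hat\vy=\ml^\vy\hat\vy\,\rmd t+\ms^\vy\rmd\hat\vw,\qquad
\rmd\hat\vx=\ml^\vx\hat\vy\,\rmd t+\ms^\vx\rmd\hat\vw+\sqrt r\,\rmd\hat{\mathbf B},
\]
with $\hat\vy(0)=\mR_0^{1/2}\hat{\boldsymbol\zeta}$ and $\hat\vx(0)=0$. Its coefficients are bounded and its observation noise is uniformly nonsingular. By the Kalman--Bucy theorem \cite[Chapter~10]{LS}, the solution $\hat\ve_\nf$ of \eqref{eq:forward} is its filtering error and has covariance $\mR^r$. Moreover, $\hat{\mathbf n}$ is its innovation process, which has independent increments with covariance $\mS\,\rmd t$ and spans the same Gaussian space as $\hat\vx$. The restriction of $r$ to $[0,t]$ again has the form \eqref{eq:r}, so (a) follows from Theorem~\ref{thm:filter}(a).

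The error $\hat\ve_\nf(t)$ is orthogonal to the innovations before time $t$. For $s>t$, its covariance with $\rmd\hat{\mathbf n}(s)$ is $\mR^r(t)\mP(t)^{-\tran}\mP(s)^\tran\ml^\vx(s)^\tran\rmd s$. Projecting onto the innovations shows that \eqref{eq:backward} is the smoothing error of this model.

Let $h=\sum_jY_{s_j}^*\vb_j$. The mean-square error in estimating $\sum_j\vb_j^\tran\hat\vy(s_j)$ by $\int_0^T\psi^\tran\rmd\hat\vx$ is $\|h-L^*\psi\|^2+\|\nu\psi\|^2$. Its minimum over $\psi\in\cO$ is $\langle h,Qh\rangle$. Thus $\hat\ve_\ns$ is a centered Gaussian process with covariance $Y_sQY_t^*$, which tends to \eqref{eq:cov} by Lemma~\ref{lem:proj}. Since $Q\preceq I$, we have $\E|\hat\ve_\ns(t)-\hat\ve_\ns(s)|^2\le C|t-s|$, where $C$ depends on the path but not on $r$. Gaussianity and Kolmogorov's criterion give tightness. Theorem~\ref{thm:gauss} now gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}\label{app:bias}

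\begin{proof}
The paths $x$ and $\dot x$ determine each other. Given $y_2$, the process $\dot x$ is an Ornstein--Uhlenbeck process started at zero. Its density with respect to Wiener measure is
\[
\exp\Big(\tfrac12y_2\big(\dot x(T)^2-T\big)-\tfrac12y_2^2\int_0^T\dot x^2\,\rmd t\Big).
\]
Bayes' formula gives \eqref{eq:truemean}.

For the regularized filter, apply Lemma~\ref{lem:dual} with $\vb=\ve_2$, and put $\psi=\mK^\tran\vp$. Variation of constants gives $\mu_2^r(T)=\langle\psi,\dot x\rangle$, and the lemma gives $(r+LL^*)\psi=Lh$. In this model $Lw=(\ve_2^\tran w_0)\,x+J_0w_1$. So $Lh=x$ and $LL^*=\langle x,\cdot\rangle x+J_0J_0^*$. With $N=(r+J_0J_0^*)^{-1}$, it follows that
\begin{equation}\label{eq:ratio}
\mu_2^r(T)=\frac{\langle x,N\dot x\rangle}{1+\langle x,Nx\rangle}.
\end{equation}
Let $g=J_0J_0^*N\dot x$. Then $g-r\ddot g=\dot x$, with $g(0)=0$ and $\dot g(T)=0$. Since $x=J_0\dot x$,
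\begin{equation}\label{eq:positive}
\langle x,N\dot x\rangle=\langle\dot x,\dot g\rangle=\tfrac12g(T)^2+\tfrac12r(0)\dot g(0)^2+\tfrac12\int_0^T\dot r\,\dot g^2\,\rmd t\ge0.
\end{equation}
As $N$ is positive, this proves that $\mu_2^r(T)\ge0$.

Now let $\lambda=0$ and $a=\varepsilon^{-1/2}$. Solving the boundary value problem for $g$ gives
\[
g(T)=\int_0^T\frac{a\sinh(as)}{\cosh(aT)}\,\dot x(s)\,\rmd s,\qquad
\sqrt\varepsilon\,\dot g(0)=\int_0^T\frac{a\cosh(a(T-s))}{\cosh(aT)}\,\dot x(s)\,\rmd s.
\]
By continuity of $\dot x$, these tend to $\dot x(T)$ and $\dot x(0)=0$. Hence \eqref{eq:positive} tends to $\dot x(T)^2/2$. Also, $J_0^*NJ_0=J_0^*J_0(\varepsilon+J_0^*J_0)^{-1}$ tends strongly to the identity, because $J_0$ is injective. So $\langle x,Nx\rangle\to\int_0^T\dot x^2\,\rmd t$. Substituting in \eqref{eq:ratio} and comparing with \eqref{eq:truemean} completes the proof.
\end{proof}

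\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Identify $\rr^2$ with $\mathbb C$, and write $w=y_1+iy_2$ and $s=y_3$. Put $a=1/(q-1)$ and $\varrho(t)=\exp(-t^{-a})$, so that $\dot\varrho/\varrho=a\log^q(1/\varrho)$. Let $\Pi_t$ be the metric projection onto the closed disc of radius $\sqrt{\varrho(t)}$ centered at zero. Consider
\begin{equation}\label{eq:hopf}
\dot x=\dot\varrho\,w-is\,\frac{\dot\varrho}{\varrho}\,\Pi_t(x),\qquad x(0)=0,
\end{equation}
with the coefficients set to zero at $t=0$. This equation is linear in $\vy$, and its coefficients are bounded and continuous.

At two points a distance $\delta\le e^{-q}$ apart, the coefficient of $s$ differs by at most
\[
a\log^q(1/\varrho)\min(\delta,2\sqrt\varrho)\le2^{q+1}a\,\delta\log^q(1/\delta).
\]
If $\sqrt\varrho\ge\delta$, this inequality follows from $\log(1/\varrho)\le2\log(1/\delta)$. If $\sqrt\varrho<\delta$, it follows because $z\log^q(1/z)$ increases on $(0,e^{-q}]$.

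Solutions exist by Peano's theorem. Since $\Pi_t(x)$ is a real multiple of $x$, the last term of \eqref{eq:hopf} does not change $|x|$. Every solution therefore satisfies $|x(t)|\le\varrho(t)|w|$, and so $\Pi_t(x(t))=x(t)$ on an initial interval. Put $\theta=w/(1+is)$. On that interval, $z=x-\varrho\theta$ solves $\dot z=-is(\dot\varrho/\varrho)z$. Its modulus is constant and tends to zero as $t\to0$, so $x=\varrho\theta$ there. Away from $t=0$ the equation is Lipschitz. The solution is therefore unique.

The observed path determines $\theta=\lim_{t\to0}x(t)/\varrho(t)$. Conversely, on the event $\{|\theta|<1\}$ we have $x=\varrho\theta$ on all of $[0,1]$. On this event, which has positive probability, conditioning on $x$ is thus the same as conditioning on $\theta$. The map $(\theta,s)\mapsto(w,s)=((1+is)\theta,s)$ has Jacobian $1+s^2$. Hence the density of $s$ given $\theta$ is proportional to
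\[
(1+s^2)\exp\big(-\tfrac12(1+|\theta|^2)s^2\big).
\]
For $|\theta|<1$ it has exactly two modes, at $s^2=(1-|\theta|^2)/(1+|\theta|^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KB} R.~E. Kalman and R.~S. Bucy. New results in linear filtering and prediction theory. \emph{J. Basic Eng.}, 83:95--108, 1961.

\bibitem{KF} T.~Kailath and P.~Frost. An innovations approach to least-squares estimation, Part II: Linear smoothing in additive white noise. \emph{IEEE Trans. Automat. Control}, 13:655--660, 1968.

\bibitem{Liptser} R.~Sh. Liptser. Conditionally Gaussian random processes. \emph{Problems Inform. Transmission}, 10(2):151--167, 1974.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes}, Volumes I and II. Springer, second edition, 2001.

\bibitem{CM} N.~Chen and A.~J. Majda. Conditional Gaussian systems for multiscale nonlinear stochastic systems: Prediction, state estimation and uncertainty quantification. \emph{Entropy}, 20(7):509, 2018.

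\bibitem{AC} M.~Andreou and N.~Chen. A martingale-free introduction to conditional Gaussian nonlinear systems. arXiv:2410.24056, 2024.

\bibitem{BK} K.~Bannai and M.~Kurisaki. Bayesian filters via the stochastic category. arXiv:2611.03830, 2026.

\bibitem{BJ} A.~E. Bryson and D.~E. Johansen. Linear filtering for time-varying systems using measurements containing colored noise. \emph{IEEE Trans. Automat. Control}, 10:4--10, 1965.

\bibitem{Schumacher} J.~M. Schumacher. A geometric approach to the singular filtering problem. \emph{IEEE Trans. Automat. Control}, 30(11):1075--1082, 1985.

\bibitem{HP} U.~G. Haussmann and E.~Pardoux. A conditionally almost linear filtering problem with non-Gaussian initial condition. \emph{Stochastics}, 23:241--275, 1988.

\bibitem{Hara} S.~Hara. Filtering problems for conditionally linear systems with non-Gaussian initial conditions. \emph{Publ. RIMS Kyoto Univ.}, 29:857--868, 1993.

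\bibitem{BFLZ} F.~Bugini, P.~K. Friz, K.~L\^e, and H.~Zhang. Rough stochastic filtering. arXiv:2509.11825, 2025.

\bibitem{CP} D.~Crisan and E.~Pardoux. Uniqueness of the solution of the filtering equations in spaces of measures for general signal and observation processes. Preprint, 2024.

\bibitem{CKX} D.~Crisan, M.~Kouritzin, and J.~Xiong. Nonlinear filtering with signal dependent observation noise. \emph{Electron. J. Probab.}, 14:1863--1883, 2009.

\bibitem{FP} D.~J. Fotsa-Mbogne and E.~Pardoux. Nonlinear filtering with degenerate noise. \emph{Electron. Commun. Probab.}, 22(44):1--14, 2017.

\bibitem{Stein} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem{NZ} D.~Nualart and M.~Zakai. The partial Malliavin calculus. In \emph{S\'eminaire de Probabilit\'es XXIII}, Lecture Notes in Mathematics 1372. Springer, 1989.

\bibitem{UZ} A.~S. \"Ust\"unel and M.~Zakai. Random rotations of the Wiener path. \emph{Probab. Theory Related Fields}, 103:409--429, 1995.

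\bibitem{DK} J.~Durbin and S.~J. Koopman. A simple and efficient simulation smoother for state space time series analysis. \emph{Biometrika}, 89(3), 2002.

\bibitem{Kurisaki} M.~Kurisaki. Pathwise representation of the smoothing distribution in continuous-time linear Gaussian models. arXiv:2601.01805, 2026.

\bibitem{PSW} Y.~Pokern, A.~M. Stuart, and P.~Wiberg. Parameter estimation for partially observed hypoelliptic diffusions. \emph{J. R. Stat. Soc. Ser. B}, 71:49--73, 2009.

\bibitem{CNNR} M.~Coghi, T.~Nilssen, N.~N\"usken, and S.~Reich. Rough McKean--Vlasov dynamics for robust ensemble Kalman filtering. arXiv:2107.06621, 2021.

\bibitem{OT} V.~Ovsienko and S.~Tabachnikov. On fibrations with flat fibres. \emph{Bull. London Math. Soc.}, 45:625--632, 2013.

\bibitem{Nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\end{thebibliography}

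\end{document}
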